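# The Kuratowski Inequalities of $K_n$ Have No Compact Linear Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral approach to planarization and planar augmentation works with a relaxation of $k\text{-}\mathcal{NCPLS}(K_n)$, the polytope of the planar, $k$-connected, spanning subgraphs of the complete graph, where $k\le5$. The relaxation has two exponential classes of constraints. The node-cut constraints can be replaced by polynomially many flow constraints. We show that the Kuratowski inequalities $x(K)\le|K|-1$ cannot be replaced, not even approximately. Every linear extended formulation that contains $k\text{-}\mathcal{NCPLS}(K_n)$ and implies $x(K)\le|K|-\varepsilon$ for all Kuratowski subgraphs $K$, where $0<\varepsilon\le1$, has at least $2^{\Omega(\varepsilon^2n^{1/28})}-2$ inequalities. Hence, for large $n$, every linear relaxation of this polytope with at most $2^{n^{1/85}}$ inequalities underestimates the number of edges to be deleted from some subdivision of $K_{3,3}$ by a factor of at least $n^{1/85}$. For $\varepsilon=1/(4n)$, polynomial size suffices. We also show that planarity is the exact threshold for this behaviour. For a proper minor-closed class that is closed under adding isolated nodes, the obstruction inequalities in $K_n$ are implied by a valid formulation of size $n^{O(\log n)}$ if the class misses a planar graph, and they require size $2^{\Omega(n^{1/28})}$ otherwise.

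## 1 Introduction

Many drawing methods need an input that is planar and sufficiently connected. Other graphs must first be modified by deleting and inserting edges. Mutzel [Mut95] observed that three such tasks are linear optimization problems over one polytope: planar $k$-augmentation, maximum planar $k$-connected spanning subgraph, and minimum planarizing $k$-augmentation. The polytope $k\text{-}\mathcal{NCPLS}(K_n)$ depends only on $n$ and $k$, and the input enters through the objective function. Her branch and cut algorithm enforces connectivity by node-cut constraints [Sto92] and planarity by the *Kuratowski inequalities* [JM96]. These say that every subdivision of $K_5$ or $K_{3,3}$ loses at least one edge.

Both classes have exponential size. With additional variables, the node-cut constraints can be written as a flow model of polynomial size. It is natural to ask whether one of the many characterizations of planarity does the same for the Kuratowski inequalities. Chimani, Hedtke and Wiedera [CHW18] built models from facial walks, Schnyder orders and left-right colorings, and the last two have polynomial size. In their experiments the Kuratowski model remained the best. It has also been strengthened by further constraints [CW18].

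Lower bounds for formulations with additional variables go back to Yannakakis [Yan91]. Exponential bounds are known for the traveling salesman polytope [FMPTW15] and for the matching polytope [Rot17]. The former is a face of $2\text{-}\mathcal{NCPLS}(K_n)$, so this polytope has no small *exact* formulation. That says nothing about its relaxations, just as it does not prevent the subtour relaxation from being compact. Bounds for approximate formulations are known for cliques [BFPS15, BM13] and matchings [BP15], among other problems. To our knowledge, no superpolynomial bound was known for the Kuratowski relaxation.

We prove that no linear formulation of size $2^{o(n^{1/28})}$ contains all 5-connected triangulations on $n$ given nodes and implies the Kuratowski inequalities. This covers the relaxation of [Mut95] for every $k\le5$, every strengthening of it, and every choice of additional variables. A bound of the form $2^{n^{\Omega(1)}}$ persists if the formulation only has to certify that a subdivision of $K_{3,3}$ loses a fraction $n^{-1/85}$ of one edge. So compact formulations over $K_n$ have a polynomial integrality gap for planarization, on inputs that a single cutting plane solves. No complexity assumption is needed. The same argument applies to every proper minor-closed class containing the planar graphs, and to the shortest two disjoint paths problem. It also shows that nonplanarity requires monotone circuits of polynomial depth.

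Two ideas in the proof are borrowed. The first is that a small formulation has to count *pairs* of missing edges, and therefore overcounts. It is due to Rothvoß [Rot17] and was developed in [BP15, GJW18]. The second is the use of mutual information, with a conditioning that makes two inputs independent, as in [BJKS04, BM13]. The main new ingredient is a planar graph in which the place where two paths have to cross can be moved far away by rerouting only a sparse random set of their pieces. Alternative reroutings cross each other, so they cannot be treated as independent coordinates. We prove a rerouting lemma that allows for this.

Section 2 recalls the relaxation and its connection with nonnegative rank. Section 3 contains the planar construction, and Section 4 derives the rank bound from it. In Section 5 we apply the bound to $k\text{-}\mathcal{NCPLS}(K_n)$ and show what polynomial size can still achieve. Section 6 treats minor-closed classes and related problems.

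## 2 The Kuratowski Relaxation

Let $K_n=(V,E)$. We identify a subgraph with its edge set $F$, denote its incidence vector by $\chi^F$, and write $x(F)=\sum_{e\in F}x_e$. The convex hull of the incidence vectors of all planar subgraphs is $\mathcal{PLS}(K_n)$. For $k\le5$, the planar, $k$-connected, spanning subgraphs give the polytope $k\text{-}\mathcal{NCPLS}(K_n)\subseteq\mathcal{PLS}(K_n)$. Its vertices are the integer solutions of the following system [Mut95]:

$$
\begin{array}{lll}
0\le x_e\le1 & \text{for all } e\in E, & (1)\\
x(K)\le|K|-1 & \text{for all subdivisions } K\subseteq E \text{ of } K_5 \text{ or } K_{3,3}, & (2)\\
x(\delta_{K_n-Y}(W))\ge1 & \text{for all } Y\subseteq V,\ |Y|=k-1,\ \emptyset\ne W\subsetneq V\setminus Y. & (3)
\end{array}
$$

Here $\delta_{K_n-Y}(W)$ is the set of edges between $W$ and $V\setminus(Y\cup W)$. By the max-flow min-cut theorem, (3) can be replaced by one unit flow for each $Y$ and each pair of nodes outside $Y$.

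**Definition 1** A *formulation of size $s$* of a polyhedron $R\subseteq\mathbb R^E$ is a system of $s$ linear inequalities and any number of linear equations, in $x$ and additional real variables, whose solution set projects onto $R$. For $0<\varepsilon\le1$, we call $x(K)\le|K|-\varepsilon$ the Kuratowski inequality with *margin* $\varepsilon$.

The slack of this inequality at $\chi^T$ is $|K\setminus T|-\varepsilon$. The *nonnegative rank* $\operatorname{rank}_+(S)$ of a matrix $S$ is the least number of nonnegative matrices of rank one with sum $S$.

**Theorem 1 [Yan91, BFPS15].** *Consider finitely many points and finitely many linear inequalities satisfied by them, and let $S$ be the matrix of slacks. The least size of a formulation of a polyhedron that contains the points and satisfies the inequalities lies between $\operatorname{rank}_+(S)-1$ and $\operatorname{rank}_+(S)$.*

Upper bounds on the nonnegative rank can be obtained from communication protocols.

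**Lemma 2 [Hru12].** *Suppose that one player holds $K\in\mathcal K$ and another holds $T\in\mathcal T$, where $\mathcal K$ and $\mathcal T$ are families of subsets of $E$. If a deterministic protocol always finds an edge of $K\setminus T$ with at most $t$ bits, then the matrix $(|K\setminus T|-1)$ has nonnegative rank at most $2^t|E|$.*

Indeed, the pairs $(K,T)$ with a given transcript form a product set. On this set, $|K\setminus T|-1$ is the sum of $\chi^K_e(1-\chi^T_e)$ over all edges $e$ other than the one found.

## 3 Crosses and Flat Graphs

**Definition 2** Fix four *terminals* $s_1,s_2,t_1,t_2\in V$. A *cross* is the union of an $s_1$-$t_1$ path and an $s_2$-$t_2$ path without common nodes. A graph on $V$ is *flat* if it has a planar drawing in a closed disc with $s_1,s_2,t_1,t_2$ on the boundary in this cyclic order. The matrix $M_\varepsilon(n)$ has a row for every cross $Q$, a column for every flat graph $T$ of girth at least five, and the entries $|Q\setminus T|-\varepsilon$.

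A flat graph contains no cross, so $M_\varepsilon(n)$ is nonnegative for $\varepsilon\le1$. We now construct a flat graph in which a cross can be laid out in many ways with one, two or three edges missing.

**Blocks.** Let $m\ge2$ be an integer. The disc is the rectangle $[0,1]\times[-2,3]$, with

$$s_1=(0,0),\qquad s_2=(0,-1),\qquad t_1=(1,0),\qquad t_2=(1,1).$$

We divide the *lower line* $[0,1]\times\{0\}$ and the *upper line* $[0,1]\times\{1\}$ into intervals called *blocks*. There is one block $c_0$ of *level* $0$, and there are $m^2$ blocks of each level $1,\dots,m+2$. Odd levels lie on the lower line and even levels on the upper line, in increasing order from left to right.

In each block $b$ we mark four distinct points $b^1,b^2,b^3,b^4$ from left to right, where $b^1$ and $b^4$ are its ends. As the only exception, we put $c_0^1=s_2$. The points $b^1$ and $b^4$ are called *joints*.

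**Routes.** A block $b$ of level $t$ has the following *routes*.

- If $t\ge1$, the *straight route* is the interval $b$ itself.
- If $1\le t\le m+1$, there is a *detour* via $a$ and $a'$ for all blocks $a$ of level $t-1$ and $a'$ of level $t+1$. It consists of the segment $b^1a^3$, a roof from $a^3$ to $a'^2$, and the segment $a'^2b^4$. The roof has two segments of equal length. Its apex has distance one from the line of $a$ and $a'$ and lies outside the strip between the two lines.
- The block $c_0$ has a detour via each block $a'$ of level $1$. It consists of the segments $s_2a'^2$ and $a'^2c_0^4$.
- If $t\ge1$, the *stub* is a short segment in the disc that starts at $b^1$ and meets no other route elsewhere.

All routes except the stubs lead from $b^1$ to $b^4$, and no route passes through a joint. A *configuration* assigns one of its routes to each block, so that the chosen routes meet only in joints.

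A *chain* is a sequence $c=(c_0,c_1,\dots,c_{m+2})$ in which $c_t$ is a block of level $t$. Let $U\subseteq\{c_1,\dots,c_{m+2}\}$ and $c_j\in U$. We define $\zeta(c,U,j)$ as follows. The blocks in $U$ receive their stubs. Every $c_t\notin U$ with $t<j$ receives the detour via its neighbours in the chain. All other blocks receive their straight routes. Informally, the detours postpone the crossing of the two paths until level $j$, where a stub pays for it.

**Lemma 3** *Every $\zeta(c,U,j)$ is a configuration.*

Proof. Only the detours need to be considered. Apart from its ends, the detour of $c_t$ meets the two lines only inside the neighbours of $c_t$ in the chain. These do not have straight routes, because $t+1\le j$.

Outside the strip, the detour of $c_t$ stays in the vertical slab between $c_{t-1}^3$ and $c_{t+1}^2$, or between $s_2$ and $c_1^2$ if $t=0$. The slabs used on one side of the strip are disjoint, since $b^2$ is to the left of $b^3$ in every block.

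Inside the strip, all segments of the detours belong to the sequence

$$c_0^3c_1^1,\quad c_0^4c_1^2,\quad c_1^3c_2^1,\quad c_1^4c_2^2,\quad c_2^3c_3^1,\quad\dots$$

Along this sequence the ends move from left to right on both lines. Two ends can coincide only in a joint $c_t^4=c_{t+2}^1$. Hence the segments meet only in joints. □

**Lanes.** We replace every route by two *lanes*, numbered $0$ and $1$, which run close to it on its two sides. The lanes of a stub are two short segments starting at $b^1$. The other lanes are polygonal arcs from $b^1$ to $b^4$ with at most four segments. The two lanes of one route meet only in joints.

We choose the lanes so close to the routes that, whenever two routes meet only in joints, so do their lanes. We also choose them in general position. Then, apart from the joints, lanes meet only in transversal crossings of exactly two lanes. There are $O(m^7)$ lanes, and each pair crosses at most 16 times.

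Place a node at every joint, at every crossing, and at the free end of every lane of a stub. Each resulting edge belongs to exactly one lane. So we can subdivide all edges at least twice, in such a way that all lanes carry the same number $\ell=O(m^7)$ of nodes other than joints. We call these nodes *sites* and the resulting graph $\Gamma$. It has the following properties.

- $\Gamma$ is flat, has girth at least six, and has $M=O(m^{14})$ sites.
- Every site lies on at most two lanes.
- No two lanes of the routes of a configuration have a common site.

**Labels.** Identify the joints with fixed nodes of $V$, respecting the terminals. Let $\Lambda$ be the set of the remaining nodes of $V$, which we call *labels*. For large $n$ we can choose

$$m=\Omega(n^{1/28})\qquad\text{with}\qquad|\Lambda|\ge M^2.\tag{4}$$

Let $y$ assign independent uniform labels to the sites. The probability $\theta$ that $y$ is injective is at least $1/2$. An injective $y$ turns $\Gamma$ into a flat graph $T(y)$ on $V$, in which the unused labels are isolated.

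Let $\sigma=(\sigma_b)$ consist of one uniform bit for each block, independent of each other and of $y$. For a configuration $\zeta$, let the *word* $u^\zeta_b\in\Lambda^\ell$ be the sequence of labels on lane $\sigma_b$ of the route of $b$, read from $b^1$.

Any family $u=(u_b)$ of words without repeated labels defines a cross $Q(u)$, the union of the paths $b^1,u_b,b^4$. If $y$ is injective, then $u^\zeta$ has no repeated labels. The edges of $Q(u^\zeta)\setminus T(y)$ are then exactly the last edges of the paths of the blocks with stubs.

## 4 The Nonnegative Rank of $M_\varepsilon(n)$

Fix $0<\varepsilon\le1$ and a factorization

$$|Q\setminus T|-\varepsilon=\sum_{i=1}^r\alpha_i(Q)\,\beta_i(T),\qquad\alpha_i,\beta_i\ge0,$$

of $M_\varepsilon(n)$. Put $h=\ln(r+1)$. We write $\alpha_i(u)=\alpha_i(Q(u))$ and $\beta_i(y)=\beta_i(T(y))$, and we set either value to zero if its argument has a repeated label. For a configuration $\zeta$ with $v$ stubs,

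$$\sum_{i=1}^r\alpha_i(u^\zeta)\beta_i(y)=\begin{cases}v-\varepsilon&\text{if }y\text{ is injective,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

Given a set $H$ of *hidden* blocks, let $\rho_i(\zeta)$ be the average of $\alpha_i(u^\zeta)\beta_i(y)$ over the bits $\sigma_b$ with $b\in H$, while $y$ and the other bits stay fixed. Thus $\rho(\zeta)$ is a random vector in $\mathbb R^r_{\ge0}$. We allow $\zeta$ and $H$ to be random, independently of $(y,\sigma)$.

For a nonnegative random vector $\phi$, let $\|\phi\|=\mathbb E\sum_i\phi_i$. Minima, maxima and positive parts $(\cdot)_+$ are taken coordinatewise. If $\zeta$ always has $v$ stubs, then (5) gives

$$\|\rho(\zeta)\|=\theta(v-\varepsilon).\tag{6}$$

The next lemma says that, if $r$ is small, rerouting randomly chosen blocks hardly decreases the coordinates of $\rho(\zeta)$.

**Lemma 4** *Let $\zeta$ be a fixed configuration with two or three stubs. Let $\Pi_1,\dots,\Pi_q$, $q\ge1$, be disjoint ordered lists of $\lambda$ blocks each, and let $H_0$ be a set of blocks outside the lists. Choose pivots $p_j\in\Pi_j$ uniformly and independently, and put $p=(p_1,\dots,p_q)$. Let $H$ consist of $H_0$ and of all blocks that precede the pivot in their list. For every $p$, let $\zeta^p$ be a configuration that differs from $\zeta$ only in the pivots. Put $\eta=\sqrt{(q+1)h/\lambda}$.*

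*(a) We have $\|(\rho(\zeta)-\rho(\zeta^p))_+\|\le132\eta$.*

*(b) Let $b^*$ be a block outside $H_0$ and outside the lists that has a stub in $\zeta$. Suppose that replacing this stub by one fixed other route turns $\zeta$ into a configuration $\xi$, and every $\zeta^p$ into a configuration $\xi^p$. Then*

$$\|\min(\rho(\zeta),\rho(\xi^p))\|\le\|\rho(\xi)\|+132\eta.$$

Proof. *Step 1: notation.* Let $v$ be the number of stubs of $\zeta$. We define a random index $J\in\{0,\dots,r\}$. If $y$ is not injective, then $J=0$. Otherwise $J=i\ge1$ with probability $\alpha_i(u^\zeta)\beta_i(y)/(v-\varepsilon)$, which is a distribution by (5). The pivots are independent of $(y,\sigma,J)$, and the entropy of $J$ is at most $h$.

Write $u_b=u_b^\zeta$, and let $\bar u_b$ be the word on the other lane of the same route. Call a site *free* if it lies on no lane of a route of $\zeta$. The variables $\sigma_b,u_b,\bar u_b$ and the labels of the free sites are independent and uniform.

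For (a), let $D=\emptyset$. For (b), let $D$ be the set of sites on the two lanes of the new route of $b^*$. The sites of $D$ are free and lie on no lane of any $\zeta^p$. Let $W$ consist of

- the pivots and the labels of $D$,
- the word on lane $0$ and the word on lane $1$ of the route of each hidden block,
- the pair $(\sigma_b,u_b)$ for each block that is neither hidden nor a pivot.

Put $C=(J,W)$. Let $\Sigma$, $X$ and $\bar X$ be the tuples of the $\sigma_b$, $u_b$ and $\bar u_b$ of the pivots. Let $Y$ list the same $2q$ words by lane number, so that $(\Sigma,Y)$ and $(\Sigma,X,\bar X)$ determine each other. Let $X'$ be the tuple of the words of the pivots in $\zeta^p$. Finally, let $Z$ consist of the labels of the free sites on the lanes of the routes of the pivots in $\zeta^p$.

*Step 2: the words of the pivots are almost uniform given $C$.* Let $I$ denote mutual information, with natural logarithms. We claim that

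$$I(J;\Sigma\mid W,Y)\le\frac{qh}\lambda,\qquad I(J;\bar X\mid W,\Sigma,X)\le\frac{qh}\lambda,\qquad I(J;Z\mid W,\Sigma,X,\bar X)\le\frac{2h}\lambda.\tag{7}$$

We use the chain rule and the following fact, for each fixed $p$. If $B$ is independent of $(G,G')$, then $I(J;B\mid G)\le I(J;B\mid G,G')$.

Split the first expression into one term for each bit $\sigma_{p_j}$. In this term, enlarge the condition to all of $y$ and all bits except those of $p_j$ and its predecessors in $\Pi_j$. The resulting bound depends only on $p_j$. By the chain rule, its sum over all $p_j\in\Pi_j$ is at most $h$. So its average is at most $h/\lambda$.

Split the second expression into one term for each $\bar u_{p_j}$. Enlarge the condition to $\sigma$, all $u_b$, the labels of all free sites, and all $\bar u_b$ except those of $p_j$ and its successors in $\Pi_j$. Again the sum over $p_j\in\Pi_j$ is at most $h$.

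For the third expression, order the free sites outside $D$. Assign to each of them the mutual information between $J$ and its label, given $\sigma$ and the labels of all non-free sites, of $D$, and of all earlier sites. These numbers sum to at most $h$. For fixed $p$, the third expression is at most the sum of the numbers of the sites occurring in $Z$. A site lies on lanes of at most two blocks, so it occurs in $Z$ with probability at most $2/\lambda$. This proves (7).

Say that $B$ is *$\delta$-uniform given $G$* if replacing $B$ by a fresh uniform variable changes the law of $(G,B)$ by at most $\delta$ in total variation. By (7) and Pinsker's inequality,

- $\Sigma$ is $\eta$-uniform given $(C,Y)$,
- $\bar X$ is $\eta$-uniform given $(C,\Sigma,X)$,
- $Z$ is $\eta$-uniform given $(C,\Sigma,X,\bar X)$.

Let $\bar\Sigma$ be the bitwise complement of $\Sigma$. The first statement implies that

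$$\text{the laws of }(C,Y,\Sigma)\text{ and }(C,Y,\bar\Sigma)\text{ have distance at most }2\eta.\tag{8}$$

Complementing $\Sigma$ exchanges $X$ and $\bar X$. Hence the laws of $(C,\Sigma,X)$ and $(C,\bar\Sigma,\bar X)$ have distance at most $2\eta$. By the first two statements, $(\bar\Sigma,\bar X)$ is $2\eta$-uniform given $C$. So $(\Sigma,X)$ is $4\eta$-uniform given $C$, and $(\Sigma,X,\bar X,Z)$ is $6\eta$-uniform given $C$.

The routes of the pivots in $\zeta^p$ share no site with each other or with the routes of the other blocks. For fixed $p$ and $\Sigma$, the labels in $X'$ are therefore distinct coordinates of $(X,\bar X,Z)$. We conclude that

$$(X,\bar X)\text{ and }X'\text{ are each }6\eta\text{-uniform given }C.\tag{9}$$

*Step 3: the row factor is almost constant.* For $i\ge1$ and a tuple $z$ of $q$ words, define $A_i(z)$ as follows. Give the words $z$ to the pivots and the words $u_b$ to all other blocks, evaluate $\alpha_i$, and average over the bits of the hidden blocks. The function $A_i$ is determined by $i$ and $W$, and

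$$\rho_i(\zeta)=A_i(X)\beta_i(y),\qquad\rho_i(\zeta^p)=A_i(X')\beta_i(y).$$

Put $A_0\equiv1$ and $A=A_J$. The function $A$ is determined by $C$.

Given $W$ and $Y$, the tuple $\Sigma$, the bits of the hidden blocks and the labeling $y$ are independent, and the bits are uniform. Since $\beta_i$ depends only on $y$, Bayes' rule shows the following for $J\ne0$. Given $(C,Y)$, the probability of a value of $\Sigma$ is proportional to the value of $A$ on the words that it selects from $Y$. The distance in (8) is therefore at least

$$\mathbb E\,\frac{|A(X)-A(\bar X)|}{A(X)+A(\bar X)}.$$

For $s,t\ge0$ let $d(s,t)=|s-t|/\max(s,t)$, with $d(0,0)=0$. This is a metric bounded by $1$, since it equals $1-\exp(-|\ln s-\ln t|)$ for positive arguments. Moreover, $d(s,t)\le2|s-t|/(s+t)$. Hence $\mathbb E\,d(A(X),A(\bar X))\le4\eta$.

Let $X_1$ and $X_2$ be fresh independent uniform tuples of $q$ words. By (9), $\mathbb E\,d(A(X_1),A(X_2))\le10\eta$. By (9) again, both $\mathbb E\,d(A(X),A(X_2))$ and $\mathbb E\,d(A(X'),A(X_2))$ are at most $16\eta$. The triangle inequality yields

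$$\mathbb E\,d(A(X),A(X'))\le32\eta.\tag{10}$$

*Step 4: conclusion.* Given $p$, $y$ and the bits outside $H$, the probability of $J=i\ge1$ is $\rho_i(\zeta)/(v-\varepsilon)$. Thus

$$\|(\rho(\zeta)-\rho(\zeta^p))_+\|\le\mathbb E\sum_{i=1}^r\rho_i(\zeta)\,d(A_i(X),A_i(X'))=(v-\varepsilon)\,\mathbb E\,d(A(X),A(X'))\le96\eta.$$

This proves (a).

For (b), define $A'_i$ like $A_i$, but give $b^*$ its word in $\xi$. This word is determined by $W$, which contains $\sigma_{b^*}$ and the labels of $D$. Put $A'_0\equiv0$ and $A'=A'_J$. Then $A'$ is determined by $C$, and

$$\rho_i(\xi)=A_i'(X)\beta_i(y),\qquad\rho_i(\xi^p)=A_i'(X')\beta_i(y).$$

Let $\psi(s,t)=\min(1,t/s)$, with $\psi(0,t)=1$. We have $s\,\psi(s,t)=\min(s,t)$ and $|\psi(s,t)-\psi(s',t)|\le d(s,s')$. By (9), the laws of $(C,X)$ and $(C,X')$ have distance at most $12\eta$. Together with (10), this gives

$$
\begin{aligned}
\|\min(\rho(\zeta),\rho(\xi^p))\|&=(v-\varepsilon)\,\mathbb E\,\psi(A(X),A'(X'))\\
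&\le(v-\varepsilon)\bigl(\mathbb E\,\psi(A(X'),A'(X'))+32\eta\bigr)\\
&\le(v-\varepsilon)\bigl(\mathbb E\,\psi(A(X),A'(X))+44\eta\bigr)\\
&\le\|\min(\rho(\zeta),\rho(\xi))\|+132\eta.
\end{aligned}
$$

This proves (b). □

We now compare configurations with one, two and three stubs by inclusion and exclusion.

**Theorem 5** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $0<\varepsilon\le1$,*

$$\ln\bigl(\operatorname{rank}_+(M_\varepsilon(n))+1\bigr)\ge\gamma\,\varepsilon^2n^{1/28}.$$

Proof. Choose a uniformly random chain $c$ and, independently, a uniform $\tau\in\{1,\dots,m\}$. Put

$$e=c_\tau,\qquad f=c_{m+1},\qquad g=c_{m+2}.$$

The hidden blocks are $c_1,\dots,c_{\tau-1}$ and, in every level $t\ge1$, the blocks to the left of $c_t$. For $\emptyset\ne U\subseteq\{e,f,g\}$, the *short* and the *long* configuration of $U$ are $\zeta(c,U,j)$ with $j$ the lowest and the highest level in $U$, respectively. Let $S_U$ and $L_U$ be their vectors $\rho$. By (6),

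$$\|S_U\|=\|L_U\|=\theta(|U|-\varepsilon).$$

Put $\delta=132\sqrt{2h/m}$. We apply Lemma 4 in two ways. Each time we first fix some of the random choices and afterwards average over them.

First let $U=\{e,f\}$ or $U=\{e,g\}$, and fix $\tau$, the blocks $c_1,\dots,c_\tau$ and the set $U$. This determines the short configuration of $U$, which we take as $\zeta$. The lists are the levels above $\tau$ that contain no block of $U$, ordered from left to right. Their pivots are the blocks of the chain. So the hidden set has the required form, $\lambda=m^2$ and $1\le q\le m$. The short and long configurations of $U$ and of $\{e,f,g\}$ all agree with $\zeta$ outside the pivots. Part (a) gives

$$\|(S_U-L_U)_+\|\le\delta,\qquad\|(S_U-L_{efg})_+\|\le\delta\qquad\text{for }U=\{e,f\},\{e,g\}.\tag{11}$$

For $U=\{e,f\}$, let $\zeta^p$ be the short configuration of $\{e,f,g\}$, and replace the stub of $b^*=f$ by its straight route. Then $\xi$ and $\xi^p$ are the short configurations of $\{e\}$ and $\{e,g\}$. Part (b) gives

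$$\|\min(S_{ef},S_{eg})\|\le\theta(1-\varepsilon)+\delta.\tag{12}$$

Second, fix the whole chain. This determines the long configuration of $\{f,g\}$, which we take as $\zeta$. There is one list $(c_1,\dots,c_m)$, and its pivot is $e$. Again the hidden set has the required form. Let $\zeta^p$ be the long configuration of $\{e,f,g\}$. Part (a) gives

$$\|(L_{fg}-L_{efg})_+\|\le\delta.\tag{13}$$

Replacing the stub of $g$ by its straight route produces the long configurations of $\{f\}$ and $\{e,f\}$. Replacing instead the stub of $f$ by its detour via $c_m$ and $g$ produces those of $\{g\}$ and $\{e,g\}$. By part (b), both $\|\min(L_{fg},L_{ef})\|$ and $\|\min(L_{fg},L_{eg})\|$ are at most $\theta(1-\varepsilon)+\delta$. With the first inequality of (11), we get

$$\|\min(L_{fg},S_U)\|\le\theta(1-\varepsilon)+2\delta\qquad\text{for }U=\{e,f\},\{e,g\}.\tag{14}$$

From (13) and the second inequality of (11), we get

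$$\|\max(S_{ef},S_{eg},L_{fg})\|\le\|L_{efg}\|+3\delta=\theta(3-\varepsilon)+3\delta.\tag{15}$$

The sum of three nonnegative numbers is at most their maximum plus their three pairwise minima. We apply this to each coordinate of $S_{ef}$, $S_{eg}$ and $L_{fg}$. By (12), (14) and (15),

$$3\theta(2-\varepsilon)\le\theta(3-\varepsilon)+3\theta(1-\varepsilon)+8\delta.$$

This says $\theta\varepsilon\le8\delta$. Since $\theta\ge1/2$, we obtain $h=\Omega(\varepsilon^2m)$, and (4) completes the proof. □

## 5 Relaxations of $k\text{-}\mathcal{NCPLS}(K_n)$

A relaxation of $k\text{-}\mathcal{NCPLS}(K_n)$ need not contain the sparse graphs used so far. We therefore complete them without adding edges between their nodes.

**Lemma 6** *There is a constant $C_0$ with the following property. Every planar graph $G$ with $\nu\ge2$ nodes and girth at least five is an induced subgraph of a 5-connected triangulation with exactly $n$ nodes, for every $n\ge C_0\nu$.*

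Proof. Connect the components of $G$ by paths of length two through new nodes, without creating cycles, and fix an embedding. In each face place a cycle, the *first ring*, that follows the boundary walk. For each occurrence of a node on the walk, the ring has two *corner nodes* adjacent to that node. For each occurrence of an edge, it has one node adjacent to both ends of that edge. Inside the first ring place a *second ring* of the same length, with one node adjacent to each pair of consecutive nodes of the first ring. Inside the second ring place a *hub* adjacent to all of its nodes.

The result is a triangulation with $O(\nu)$ nodes in which $G$ is induced. Each additional corner node at some corner increases the number of nodes by two. Attaching a leaf to $G$ beforehand increases it by 13. So every $n\ge C_0\nu$ can be attained.

Every minimal separating set of a triangulation induces a cycle. It therefore suffices to show that every induced cycle $Z$ of length at most four bounds a face. Give heights $0,1,2,3$ to the connected graph, the first rings, the second rings and the hubs. By the girth condition, $Z$ has a node of positive height.

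Suppose that $Z$ contains a hub. If its two neighbours on $Z$ are adjacent, then $Z$ is a face. Otherwise they have a common neighbour on the first ring. This is impossible, since the two higher neighbours of a node of the first ring are adjacent.

If $Z$ contains no hub, take a maximal subpath of $Z$ of greatest height. It runs along a ring, and the rings are induced cycles of length at least six. There are three cases.

- The subpath has one node. A ring node with two lower neighbours forms a face with them, so $Z$ is this face.
- The subpath has two nodes. They have exactly one common lower neighbour and form a face with it. If $Z$ were a 4-cycle, each of the two would have a further lower neighbour, and these would be adjacent. On the first ring this fails because one of the two is a corner node. On the second ring the further neighbours have distance two on the first ring.
- The subpath has three nodes. Then a lower node is adjacent to both outer nodes but not to the middle one. On the second ring this is impossible, as above. On the first ring, the neighbours of a node of height $0$ form intervals that are separated by at least two corner nodes, so it is impossible there too. □

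We can now prove the main result.

**Theorem 7** *There is a constant $\gamma'>0$ such that the following holds for all sufficiently large $n$ and all $0<\varepsilon\le1$. Let $R\subseteq\mathbb R^E$ be a polyhedron that contains the incidence vectors of all 5-connected spanning triangulations of $K_n$. Suppose that $R$ satisfies $x(K)\le|K|-\varepsilon$ for all subdivisions $K$ of $K_{3,3}$, or for all subdivisions $K$ of $K_5$. Then every formulation of $R$ has size at least*

$$\exp(\gamma'\varepsilon^2n^{1/28})-2.$$

Proof. We construct a *frame* $F$ outside the disc. Start with a cycle through $s_1,s_2,t_1,t_2$. For $K_5$, add an outer node adjacent to the four terminals. For $K_{3,3}$, subdivide $s_1s_2$ and $t_1t_2$, and join the two new nodes by an outer edge. Finally, subdivide every edge four times.

Let $V_0\subseteq V$ be a set of $n_0=\lfloor n/C_0\rfloor-|V(F)|$ nodes that meets $F$ exactly in the terminals. For every cross $Q$ on $V_0$, the graph $F\cup Q$ is a subdivision of the required kind. For every flat graph $T$ on $V_0$ of girth at least five, $F\cup T$ is planar and has girth at least five. By Lemma 6, it is an induced subgraph of a 5-connected triangulation $\widehat T$ on $V$. The slack of the inequality of $F\cup Q$ at $\chi^{\widehat T}$ is

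$$|(F\cup Q)\setminus\widehat T|-\varepsilon=|Q\setminus T|-\varepsilon.$$

These slacks form $M_\varepsilon(n_0)$, and the claim follows from Theorems 1 and 5. □

**Corollary 8** *Let $k\le5$, and let $R$ be a polyhedron containing $k\text{-}\mathcal{NCPLS}(K_n)$.*

*(a) If $R$ satisfies (2), then every formulation of $R$ has size $2^{\Omega(n^{1/28})}$. This applies to the system (1), (2), to the system (1)–(3), and to all their strengthenings by valid inequalities.*

*(b) If $n$ is sufficiently large and $R$ has a formulation of size at most $2^{n^{1/85}}$, then there are a subdivision $K$ of $K_{3,3}$ and a point $x\in R$ with $\sum_{e\in K}(1-x_e)<n^{-1/85}$.*

Proof. Apply Theorem 7 with $\varepsilon=1$ and with $\varepsilon=n^{-1/85}$. Note that $\frac1{28}-\frac2{85}>\frac1{85}$. □

The sum in (b) is at least one for every planar graph. So (b) gives an integrality gap of at least $n^{1/85}$ for the number of deleted edges.

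The dependence on the margin in Theorem 7 cannot be removed. To show this we count crossings with signs, in the manner of Tutte [Tut70].

**Theorem 9** *There is a polyhedron with a formulation of size $n^{O(1)}$ that contains $\mathcal{PLS}(K_n)$ and satisfies all Kuratowski inequalities with margin $1/(4n)$.*

Proof. Orient the edges of $K_n$. For each planar $T$, place the nodes in general position so that the straight-line drawing of $T$ is planar, and draw all other edges as segments too. Let $\mathrm{cr}_T(e,f)\in\{0,\pm1\}$ be the sign of the crossing of $e$ and $f$, and zero if they do not cross. Two edges of $T$ never cross.

Let $K$ be a Kuratowski subgraph. The *type* of $(K,T)$ consists of the branch nodes of $K$, the edges of $K$ at these nodes, and their cyclic orders in the drawing chosen for $T$. There are $n^{O(1)}$ types, and the pairs of one type form a product set.

The cyclic orders define a cellular embedding of $K$ in an oriented surface. Its genus is positive, since $K$ is not planar. The cycles of $K$ generate the first homology, and the intersection form is nondegenerate. So $K$ has oriented cycles $Z$ and $Z'$ with intersection number $\kappa\ge1$. We choose them depending only on $K$ and the type, and regard them as vectors in $\{0,\pm1\}^K$.

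The drawing extends to an orientation-preserving immersion of a thin neighbourhood of $K$ in the surface. Perturb $Z$ and $Z'$ to be transversal in this neighbourhood. Their images in the plane have intersection number zero, and each intersection comes either from the surface or from a crossing of two edges. Hence $\kappa+\sum_{e,f\in K}Z_eZ'_f\,\mathrm{cr}_T(e,f)=0$. It follows that

$$|K\setminus T|-\frac1{4n}=\Bigl(\frac\kappa{2|K|}-\frac1{4n}\Bigr)+\frac1{2|K|}\sum_{e,f\in K}\Bigl(2-\chi^T_e-\chi^T_f+Z_eZ_f'\,\mathrm{cr}_T(e,f)\Bigr).$$

Fix the type. The first bracket depends only on $K$, and it is nonnegative because $|K|\le n+5\le2n$. Each summand is nonnegative, and for fixed $(e,f)$ it is determined by a bounded number of bits about $K$ and a bounded number of bits about $T$. The factor $1/(2|K|)$ only scales rows. So each type contributes $O(n^4)$ to the nonnegative rank, and Theorem 1 applies. □

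Thus polynomial size can achieve the margin $1/(4n)$, but not the margin $n^{-1/85}$.

## 6 Minor-Closed Classes and Related Problems

Let $\mathcal C$ be a nonempty minor-closed class of graphs that is *proper*, that is, does not contain all graphs. Since subgraphs are identified with edge sets, we assume that $\mathcal C$ is closed under adding isolated nodes.

**Definition 3** An *obstruction* is an inclusion-minimal set $K\subseteq E$ with $(V,K)\notin\mathcal C$. Let $s_{\mathcal C}(n)$ be the least size of a formulation of a polyhedron in $[0,1]^E$ that contains $\chi^T$ for all $(V,T)\in\mathcal C$ and satisfies $x(K)\le|K|-1$ for all obstructions $K$.

**Theorem 10** *Let $\mathcal C$ be as above. With constants depending on $\mathcal C$, the following holds.*

*(a) If $\mathcal C$ contains all planar graphs, then $s_{\mathcal C}(n)\ge2^{\Omega(n^{1/28})}$.*

*(b) Otherwise, $s_{\mathcal C}(n)\le n^{O(\log n)}$.*

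Proof. (a) Take a straight-line drawing in general position of some graph outside $\mathcal C$. Choose small disjoint discs around the crossings, and subdivide the edges where they meet the boundaries of the discs. The graph remains outside $\mathcal C$. Consider all graphs obtained by replacing the two crossing edges in some of the discs by arbitrary flat graphs with new inner nodes. Among those outside $\mathcal C$, choose one with the fewest remaining crossings. It has at least one, since $\mathcal C$ contains all planar graphs. Delete the two edges of one remaining crossing and call the result $F$. The ends of the deleted edges are the terminals.

Let $V_0$ consist of the terminals and of all nodes of $V$ outside $F$. By minimality, $F\cup T\in\mathcal C$ for every flat graph $T$ on $V_0$. Since $\mathcal C$ is minor-closed, $F\cup Q\notin\mathcal C$ for every cross $Q$ on $V_0$. So $x(F\cup Q)\le|F\cup Q|-1$ follows from an obstruction inequality and $x\le1$. Its slack at $\chi^{F\cup T}$ is $|Q\setminus T|-1$. As $|V_0|=n-O(1)$, Theorems 1 and 5 give the bound.

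(b) The treewidth of the graphs in $\mathcal C$ is bounded by a constant $w$ [RS86], and $\mathcal C$ has finitely many excluded minors [RS04]. Excluding one minor amounts to excluding the subdivisions of finitely many graphs. So there is a finite list of simple graphs such that every obstruction is a subdivision of one of them, and no member of $\mathcal C$ contains such a subdivision. By Theorem 1 and Lemma 2, it suffices to find an edge of $K\setminus T$ with $O(\log^2n)$ bits, where Alice holds an obstruction $K$ and Bob holds $T\in\mathcal C$.

The players maintain a common set $X\subseteq V$ that contains the branch nodes of $K$. It cuts $K$ into paths, which we call *segments*. Some segments are *active*. For each active segment, both players know its ends and one inner node, its *marker*. Bob also holds a set $C\subseteq V\setminus X$ with three properties.

1. All neighbours of $C$ in $T$ lie in $C\cup X$.
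2. All markers lie in $C$.
3. The active segments cannot be *routed* in $C$. That is, $T$ has no internally disjoint paths with the same ends and with all inner nodes in $C$.

At the start, $X$ is the set of branch nodes and $C=V\setminus X$. Alice announces all segments, with a marker for each one that is not a single edge. If one of the single edges is not in $T$, the players are done. Otherwise the segments with markers become active. Property 3 holds because $T$ contains no subdivision of a graph in the list.

In a round, Bob announces a set $Y\subseteq C$ of at most $w+1$ nodes such that every component of $T[C\setminus Y]$ has at most $|C|/2$ nodes. Such a set exists by the bound on the treewidth. Alice cuts the active segments at the nodes of $Y$. She announces the at most $2(w+1)$ new segments, with markers as before. If a new single edge is not in $T$, the players are done.

Suppose that a new marker lies outside $C$. Then an old active segment has an inner node in $C$ and an inner node outside $C$. Binary search between them finds, with $O(\log^2n)$ bits, an edge of $K$ from $C$ to a node outside $C\cup X$. By property 1, this edge is not in $T$.

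Otherwise all markers lie in $C\setminus Y$. Bob groups the segments by the component of $T[C\setminus Y]$ that contains their marker. If each group could be routed in its component, then concatenating the paths and the single edges would route the old active segments in $C$. So some group cannot be routed. Bob announces this group as the new set of active segments and replaces $C$ by its component. Both players add $Y$ to $X$. The three properties are preserved.

By properties 2 and 3, the set $C$ is never empty. So the protocol stops within $\log_2n+1$ rounds. There are always $O(\log n)$ active segments, so each round costs $O(\log n)$ bits, apart from one final binary search. □

For example, part (a) applies to the graphs embeddable in a fixed surface and to the graphs without a $K_t$ minor for fixed $t\ge5$. Part (b) applies to outerplanar graphs, to series-parallel graphs, and to the graphs of treewidth at most a fixed $w$.

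We close with two further consequences. The first concerns the shortest two disjoint paths problem, which for lengths $0$ and $1$ can be solved in randomized polynomial time [BH19].

**Corollary 11** *(a) Let $n$ be sufficiently large. Suppose that a polyhedron $R$ contains the incidence vectors of all crosses in $K_n$ and has a formulation of size at most $2^{n^{1/85}}$. Then there are edge lengths in $\{0,1\}$ for which every cross has length at least $1$, while some point of $R$ has length less than $n^{-1/85}$.*

*(b) Every monotone circuit of fan-in two that decides nonplanarity of graphs on $n$ nodes has depth $\Omega(n^{1/28})$.*

Proof. (a) Otherwise $x(E\setminus T)\ge\varepsilon$ is valid for $R$ for every flat $T$, where $\varepsilon=n^{-1/85}$. The slacks of these inequalities at the crosses include the matrix $M_\varepsilon(n)$. This contradicts Theorems 1 and 5.

(b) A monotone circuit of depth $t$ yields a protocol with $t$ bits that finds an edge of $K\setminus T$ for nonplanar $K$ and planar $T$ [KW90]. The claim follows from Lemma 2 and Theorems 1 and 7. □

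We have not tried to optimize the exponents. The gap in Corollary 8(b) concerns the objective that charges deletions only, and we do not claim it for the objectives of [Mut95] that also charge insertions. Our lower bounds apply to linear formulations only. We do not know whether a semidefinite program of polynomial size can imply the Kuratowski inequalities.
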